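\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbf T}
\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\PP}{\mathbf P_{N,\beta}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Fl}{{\rm Fluct}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\cost}{\mathsf c}

\title{Gaussian concentration and central limit theorem\\ for general interacting gases at weak coupling}
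\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ particles on the $d$-dimensional torus. Their interaction kernel is comparable to $|x|^{-s}$ near the origin, with $0<s<d$, and its Fourier coefficients come from a positive elliptic symbol. We assume that the thermal equilibrium density is bounded above and away from zero, and that $N^{-1}\le\beta\le cN^{-s/d}$ for a small constant $c$. For regular test functions we compute the log-Laplace transform of centered fluctuations near the origin with a relative error, in place of the additive error known before. When $N\beta\to\infty$, this gives upper and lower Gaussian tail bounds with the sharp constant, starting at the scale of the standard deviation. It also gives a central limit theorem at all scales above the Debye length. Every periodic Riesz kernel with $0<s<d$ is covered, including the sub-Coulombic ones. We assume neither a maximum principle nor the absence of phase transitions.
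\end{abstract}

\section{Introduction and motivation}

Let $\T^d=\R^d/\Z^d$, with $d\ge1$. To a configuration $X_N=(x_1,\dots,x_N)$ we assign the energy
\begin{equation}
\mathcal H_N(X_N)=\sum_{i\ne j}g(x_i-x_j)+N\sum_{i=1}^NV(x_i),
\end{equation}
where $g$ is a repulsive kernel and $V$ is lower semicontinuous and integrable. The Gibbs measure $\PP$ has density proportional to $e^{-\beta\mathcal H_N}$. The inverse temperature $\beta$ may depend on $N$, and we always write $\theta=N\beta$.

Set $\mathcal E(\mu)=\iint g(x-y)\,d\mu(x)\,d\mu(y)$. The \emph{equilibrium measure} $\mu_\infty^V$ is the probability measure minimizing $\mathcal E(\mu)+\int V\,d\mu$. The \emph{thermal equilibrium measure} $\mu_\theta^V$ is the minimizer once $\theta^{-1}\int\mu\log\mu$ is added. We identify measures with their densities. For a real function $f$, let
\[
\Fl_\theta[f]=\frac1N\sum_if(x_i)-\int f\,d\mu^V_\theta,\qquad \Fl[f]=\Fl_\theta[f]-\EE\,\Fl_\theta[f],
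\]
and define $\Fl_\infty[f]$ in the same way from $\mu_\infty^V$. We denote by $h_\alpha$ the operator that multiplies the Fourier coefficient of index $m\ne0$ by $\widehat g(m)^\alpha$ and kills constants, and we put $h=h_1$.

Padilla-Garza \cite[Theorems 2.8--2.10]{PG} estimated these fluctuations for a general class of kernels. When $\widehat g(m)\asymp|m|^{-\gamma}$ and the data are regular, his upper bounds take the form
\begin{align}
\PP\big(|\Fl_\theta[f]|\ge t\big)&\le\exp\Big(-N^2\beta\Big[\frac{(t-CN^{-\gamma/d})^2}{\|h_{-1/2}f\|_2^2}-CN^{-\gamma/d}\Big]\Big),\label{old1}\\
\log\EE\, e^{N^2\beta r\Fl_\theta[f]}&\le N^2\beta\Big[\frac{r^2}4\|h_{-1/2}f\|_2^2+O\big((1+|r|)N^{-\gamma/d}\big)\Big].\label{old2}
\end{align}
The quadratic terms are sharp. They suggest that fluctuations are Gaussian, with standard deviation of order $(N\theta)^{-1/2}$. Because of the additive error, however, \eqref{old1} says nothing for $t\ll N^{-\gamma/2d}$. Whether a central limit theorem (CLT) holds for general kernels is the first open problem in \cite[Section 3]{PG}.

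In this paper we remove the additive error for centered fluctuations and prove the CLT. We do so for elliptic kernels (Definition \ref{def:kernel}), for densities bounded above and away from zero, and for $1\le\theta\le cN^{\gamma/d}$. The CLT also requires $\theta\to\infty$. At the upper end of this range, neighboring particles interact with a strength that is small but does not tend to zero. This is the scaling called fixed temperature in \cite{Ser,PS}. There our tail bounds start at a scale smaller than that of \eqref{old1} by a factor $N^{1/2}$.

The proof writes the long-range part of the interaction as a Gaussian integral over a lattice field. Since particles are discrete, the integrand has one well for each integer-valued field. We turn the sum over wells and the non-Gaussian corrections into a dilute gas with a stable, summable pair interaction, to which a standard cluster expansion applies.

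\section{Main results}

\begin{definition}\label{def:kernel}
Let $0<\gamma<d$ and $s=d-\gamma$. A kernel $g$ is \emph{elliptic of order $\gamma$} if:
\begin{itemize}
\item[1.] $\widehat g(m)=\mathsf a(m)$ for $m\ne0$, where $\mathsf a$ is smooth and even on $\R^d$ and satisfies
\[
\mathsf a(\xi)\ge c(1+|\xi|)^{-\gamma},\qquad|\partial^\alpha\mathsf a(\xi)|\le C_\alpha(1+|\xi|)^{-\gamma-|\alpha|}\quad\text{for all }\alpha.
\]
\item[2.] $\liminf_{x\to0}|x|^sg(x)>0$.
\end{itemize}
\end{definition}

\begin{remark}[On the hypotheses]
Examples are the periodic Riesz kernels $\widehat g(m)=|m|^{-\gamma}$, their anisotropic versions $(m\cdot Bm)^{-\gamma/2}$ with $B$ positive definite, and the Bessel kernels. The class is stable under small perturbations of the symbol, so no scale invariance is required.

We ask for more smoothness than \cite{PG}, for equal upper and lower exponents, and for item 2. On the other hand, we drop assumption 4 of \cite[Definition 2.2]{PG}, which says that the kernel of $e^{-th_{-1}}$ is bounded below for small $t$. That assumption fails for Riesz kernels with $\gamma>2$: after rescaling, this kernel converges to the Fourier transform of $e^{-|\xi|^\gamma}$, which takes negative values.
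\end{remark}

From now on we fix an elliptic kernel $g$ and a number $M\ge1$. Constants $c,C>0$ depend only on $g$ and $M$, unless a subscript says otherwise. All our results follow from an estimate of two moments that is uniform in the potential.

\begin{proposition}\label{prop}
There are $\delta,c,C>0$ with the following property. Let $1\le\theta\le cN^{\gamma/d}$, and suppose that
\begin{equation}\label{balance}
\theta V+2\theta h(\nu)+\log\nu+u_0\quad\text{is constant a.e.,}
\end{equation}
where $\nu$ is a probability density with $M^{-1}\le\nu\le M$, and $\|u_0\|_\infty\le\delta$. Let $F=u+2\theta h(\eta)$, where $u,\eta$ are bounded and real and $\int\eta=0$. Then
\begin{align}
\Big|\Var\sum_iF(x_i)-2N\theta\,\mathcal E(\eta)\Big|&\le CN\big(\|u\|_2^2+\|\eta\|_2^2\big),\label{var}\\
\Big|\EE\sum_iF(x_i)-N\!\int F\nu\Big|&\le CN\big(\|u_0\|_\infty+\theta^{1/2}N^{-\gamma/2d}\big)\big(\|u\|_1+\|\eta\|_1\big).\label{mean}
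\end{align}
\end{proposition}

We prove this in Section \ref{sec:prop}.

\begin{definition}\label{def:weak}
The system is \emph{weakly coupled} if $1\le\theta\le c_*N^{\gamma/d}$ and one of the following holds:
\begin{itemize}
\item[a)] $M^{-1}\le\mu^V_\theta\le M$;
\item[b)] $\mu^V_\infty$ has a continuous density, $M^{-1}\le\mu_\infty^V\le M$, and $\theta\ge\theta_*$.
\end{itemize}
The constants $c_*=c_*(g,M)>0$ and $\theta_*=\theta_*(g,M,V)$ are fixed in Section \ref{sec:thms}.
\end{definition}

For a non-constant $f$ with $h_{-1/2}f\in L^2$, we normalize the fluctuation as
\[
Y_f=\frac{N\sqrt{2\beta}\;\Fl[f]}{\|h_{-1/2}f\|_2}.
\]

\begin{theorem}[Concentration bounds]\label{thm:conc}
There are $c,C>0$ such that the following holds for every weakly coupled system and every non-constant $f$ with $h_{-1}f\in L^\infty$. Put
\[
\varepsilon_f=\frac{C\|h_{-1}f\|_2^2}{\theta\|h_{-1/2}f\|_2^2},\qquad x_f=cN\sqrt\beta\,\frac{\|h_{-1/2}f\|_2}{\|h_{-1}f\|_\infty}.
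\]
Then, for $0\le x\le x_f$,
\begin{equation}\label{upper}
\PP(Y_f\ge x)\le\exp\Big(-\frac{x^2}{2(1+\varepsilon_f)}\Big).
\end{equation}
If $\varepsilon_f\le\frac12$ and $0\le x\le\frac12x_f-2$, then also
\begin{equation}\label{lower}
\PP(Y_f\ge x)\ge\frac12\exp\Big(-\frac{(x+4)^2}{2(1-\varepsilon_f)}\Big).
\end{equation}
\end{theorem}

For fixed $f$, applying \eqref{upper} to $f$ and $-f$ gives
\[
\PP\big(|\Fl[f]|\ge t\big)\le2\exp\Big(-\frac{N^2\beta\,t^2}{(1+O(\theta^{-1}))\|h_{-1/2}f\|_2^2}\Big)
\]
for all $t$ between $0$ and a constant independent of $N$. This should be compared with \eqref{old1}.

\begin{theorem}[Laplace transform]\label{thm:lap}
For a weakly coupled system, $h_{-1}f\in L^\infty$, and real $r$ with $|r|\,\|h_{-1}f\|_\infty\le c$,
\begin{equation}\label{laplace}
\Big|\log\EE\,e^{N^2\beta r\Fl[f]}-N^2\beta\frac{r^2}4\|h_{-1/2}f\|_2^2\Big|\le CNr^2\|h_{-1}f\|_2^2 .
\end{equation}
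Moreover, in cases a) and b) of Definition \ref{def:weak} respectively,
\begin{equation}\label{means}
|\EE\,\Fl_\theta[f]|\le C\theta^{-1/2}N^{-\gamma/2d}\|h_{-1}f\|_1,\qquad|\EE\,\Fl_\infty[f]|\le C\theta^{-1}\|h_{-1}f\|_1 .
\end{equation}
\end{theorem}

The estimates are uniform in $f$, so they remain useful on small scales. Let $\ell=\theta^{-1/\gamma}$ be the Debye length.

\begin{corollary}[Variance and CLT]\label{cor}
For a weakly coupled system and every $f\in L^2$,
\begin{equation}\label{DH}
\Big|N\Var\Fl[f]-\sum_{m\ne0}\frac{|\widehat f(m)|^2}{1+2\theta\widehat g(m)}\Big|\le C\sum_{m\ne0}\frac{|\widehat f(m)|^2}{(1+2\theta\widehat g(m))^2}.
\end{equation}
Along any sequence of weakly coupled systems with $\theta\to\infty$, the variable $Y_f$ converges in law to a standard Gaussian in each of these cases:
\begin{itemize}
\item[i)] $f$ is fixed and non-constant, and $h_{-1/2}f\in L^2$;
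\item[ii)] $f=f_0((\cdot-y_N)/R_N)$, where $0\ne f_0\in C_c^\infty(\R^d)$, $R_N\to0$ and $R_N/\ell\to\infty$.
\end{itemize}
\end{corollary}

The two theorems and the corollary are proved in Section \ref{sec:thms}.

\begin{remark}
Case i) asks only that the limiting variance be finite. When $\theta=c_*N^{\gamma/d}$, case ii) covers every scale $N^{-1/d}\ll R_N\ll1$. Formula \eqref{DH} also applies to the indicator of a ball of radius $R\le\frac14$, for which $|\widehat f(m)|^2\le CR^{d-1}|m|^{-d-1}$. If $\gamma>1$, the number of points in the ball therefore has variance at most $CN\ell R^{d-1}$, which is of surface order.
\end{remark}

\section{Further work}

\begin{itemize}
\item[1.] We prove nothing for $\theta>c_*N^{\gamma/d}$. Phase transitions may occur there, and the expansion used below has no small parameter.
\item[2.] We need the density to be positive on the whole torus. Near the edge of a droplet the Debye length is not uniform, and a different expansion seems necessary.
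\item[3.] For $V=0$ the mean of $\Fl_\theta[f]$ vanishes by translation invariance. In general, the bounds \eqref{means} can exceed the standard deviation. It would be useful to expand the mean far enough to center the CLT explicitly.
\end{itemize}

\section{Literature comparison}

The bounds \eqref{old1}--\eqref{old2} continue the work of \cite{CHM,GZPG}, which also has an additive error. Berman \cite{Ber} proved sharp sub-Gaussian bounds for the planar Coulomb gas at and above the determinantal temperature. For Coulomb and super-Coulombic Riesz gases at fixed temperature, uncentered fluctuations are bounded at the scale $N^{-\gamma/d}$ in \cite{Ser,PS}; see \cite{CH} for a short proof in the Coulomb case. These results allow low temperatures, and \cite{Ser,PS} allow droplets with boundary. We allow neither. Their scale exceeds the standard deviation found here by a factor $N^{s/2d}$.

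The CLT is known for the planar Coulomb gas \cite{LS,BBNY} and for the Riesz gas on the circle \cite{Bou}. For Coulomb gases with $d\ge3$, the CLT of Serfaty \cite{Ser} assumes the absence of phase transitions. Its proof is completed for $d=3$ when $\beta N^{s/d}\to0$ fast enough. Under a similar assumption, Peilen and Serfaty \cite{PS} obtain a CLT for small $s\in(d-2,d)$ at small mesoscopic scales. The recent papers \cite{DJ,WZ,DGR} treat singular kernels at bounded $\theta$, and \cite{DLP} treats $\beta$-ensembles at intermediate temperature. We know of no CLT in the literature for $0<s<d-2$, or for a general class of kernels, with $\beta N^{s/d}$ bounded away from zero.

Our method comes from the proofs of Debye screening by Brydges and Federbush \cite{Bry,BF} and, for jellium, by Imbrie \cite{Imb}. From them we take the Mayer expansion of the short-range part, the sine-Gordon transformation, and the sum over wells. Those papers treat the three-dimensional Coulomb kernel in the grand canonical ensemble, where the inverse of the kernel is local and the screened interaction decays exponentially. Here the number of particles is fixed, the density need not be constant, and the wells interact at long range.

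The weight $W$ below is that of Brydges and Yau \cite{BY}. Multiscale contours for long-range models go back to Fr\"ohlich and Spencer \cite{FS}. For $\gamma\le1$ we use iterated medians in their place, as in median pyramid transforms \cite{DY}. Truncations of Riesz-type kernels that preserve positivity are built in \cite{HRS}, and averaging cutoffs over many scales appears in \cite{Gre}.

\section{Preliminaries}

The proof has four parameters, chosen in this order: $A\ge1$ large, $\tau_0$ small, $\delta$ small, and a large lower bound on the number $n$ defined next. Constants written $C_\tau$ may depend on $A$ and $\tau_0$.

Fix an odd integer $\mathsf b$ with $\mathsf b^\gamma\ge8$. Let $L$ be the smallest power of $\mathsf b$ with $2\theta L^{-\gamma}\le\tau_0$, and put
\[
\tau=2\theta L^{-\gamma},\qquad n=NL^{-d},\qquad\epsilon=n^{-1/2}.
\]
Since $\theta\ge1$, the integer $L$ is large and $\mathsf b^{-\gamma}\tau_0<\tau\le\tau_0$. Also $n^{-\gamma/d}\le C_\tau\theta N^{-\gamma/d}$. So $n$ is as large as we wish if the constant $c$ in Proposition \ref{prop} is small.

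We dilate the torus to $\T_L=(\R/L\Z)^d$, keeping the names of functions, so that $\int\nu=L^d$. We write $|x|$ for the distance to $0$. The pair potential $2\beta g$ becomes $\frac\tau nG$, where $G(x)=L^{-s}g(x/L)$. Identifying kernels with operators, $2\theta h(\eta)$ becomes $\tau G\eta$ up to a constant. Adding a constant to $g$ changes none of our statements, so we assume $\widehat g(0)=\mathsf a(0)$.

Let $\Lambda=(\Z/L\Z)^d$ and $D=2d+1$. Each $p\in\Lambda$ has a \emph{cell} $Q_p=p+[0,1)^d$ and a \emph{stencil} $S_p=p+\{0,\dots,D\}^d$. For $\varphi\in\mathbf C^\Lambda$, let $I\varphi$ be equal on $Q_p$ to the polynomial of degree at most $D$ in each variable that agrees with $\varphi$ on $S_p$. Then $I\mathbf 1=1$, and $I$ and its adjoint $I^*$ are bounded between the $\ell^q$ and $L^q$ spaces. Brackets $\la\cdot,\cdot\ra$ are bilinear, $|\cdot|_q$ is the $\ell^q(\Lambda)$ norm, and $\nabla_l$ is the forward difference in direction $l$. We put $m_0=\lceil\gamma/2\rceil$.

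\begin{lemma}[Splitting of the kernel]\label{lem:split}
For large $L$ there is a positive definite convolution matrix $\Gamma$ on $\Lambda$, with $|\Gamma_{pq}|\le C$, such that:
\begin{itemize}
\item[1.] The kernel $w=G-I\Gamma I^*$ satisfies, for all $j$ and all points,
\[
|w(x,y)|\le C|x-y|^{-s}(1+|x-y|)^{-2d-2},\qquad\sum_{i<i'\le j}w(x_i,x_{i'})\ge-Cj .
\]
\item[2.] Let $H$ equal $\Gamma^{-1}$ on vectors of mean zero, with $H\mathbf 1=0$. Then $|H_{pq}|\le C(1+|p-q|)^{-d-\gamma}$, and $\widehat H(\xi)\ge c|\xi|^\gamma$ for $\xi\in L^{-1}\Z^d\cap[-\frac12,\frac12]^d$. If $\gamma>1$, then $|H\varphi|_1\le C\sum_l|\nabla_l^{m_0}\varphi|_1$.
\end{itemize}
\end{lemma}

Appendix \ref{app:A} contains the proof. We set $J=H/\tau$.

Two points of $\Lambda$ are \emph{adjacent} if their stencils meet. Two sets are adjacent if they contain adjacent points. For nonempty $X\subset\Lambda$ let
\[
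W(X)=A^{|X|}\min_T\prod_{\{p,q\}\in T}(1+|p-q|)^{d+1},
\]
where $T$ ranges over the trees with vertex set $X$. Put $C_0=(1+D\sqrt d)^{d+1}$. If sets $X_i$ form a family that is connected under adjacency, joining their trees gives
\begin{equation}\label{submult}
W\Big(\bigcup X_i\Big)\le\prod C_0W(X_i).
\end{equation}
There are at most $e^j(j-1)!$ trees on $j$ labeled vertices. Hence, for any $C_1$ and for $A$ large in terms of $C_1$ and $d$,
\begin{equation}\label{entropy}
\sum_{X\ni p}C_1^{|X|}/W(X)\le1 .
\end{equation}

Let $\mathcal K=\Z^\Lambda/\Z\mathbf 1$. For $k\in\mathcal K$, let $\Delta(k)$ be the set of $p$ such that $k$ is not constant on $S_p$.

\begin{lemma}[Decomposition of integer fields]\label{lem:int}
There exist a family of non-constant functions $e:\Lambda\to\Z$, called elementary fields, a base $B(e)\supset\Delta(e)$ for each of them, a symmetric relation of compatibility, and a cost $\cost:\mathcal K\to[0,\infty)$, such that:
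\begin{itemize}
\item[1.] Each $k\in\mathcal K$ is represented by the sum of exactly one set of pairwise compatible elementary fields. Fields with non-adjacent bases are compatible.
\end{itemize}
We identify $k$ with this sum, write $e\in k$ for its terms, and put $B(k)=\bigcup_{e\in k}B(e)$.
\begin{itemize}
\item[2.] $\cost(k+k')=\cost(k)+\cost(k')$ if $B(k)$ and $B(k')$ are not adjacent.
\item[3.] $\sum_l|\nabla_l^{m_0}k|_2^2\le\cost(k)\le C\la k,Hk\ra$ and $|Hk|_1\le C\cost(k)$.
\item[4.] $\prod_{e\in k}C_0W(B(e))\le\exp\big(C_A(\cost(k)+|\Delta(k)|)\big)$.
\item[5.] Both $|k|_\infty$ and the distance from any point of the support of $k$ to $B(k)$ are at most $C(|B(k)|+\cost(k))^C$.
\end{itemize}
\end{lemma}

This is proved in Appendix \ref{app:B}. The integer vectors $\nabla_l^{m_0}k$ determine $k\in\mathcal K$ and are supported in $\Delta(k)\subset B(k)$. So item 3 implies that $\cost(k)\ge1$ for $k\neq0$, and that
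\begin{equation}\label{ksum}
\sum_{k:\,B(k)\subset X}e^{-\cost(k)}\le C^{|X|}.
\end{equation}

We next recall the cluster expansion. Let $\lambda$ be a complex measure on a space $\mathbb X$. Let $\iota:\mathbb X^2\to\{0,1\}$ and $U:\mathbb X^2\to\mathbf C$ be symmetric, and set
\[
Z(\lambda)=\sum_{j\ge0}\frac1{j!}\int\prod_{i<i'}\big[(1-\iota)e^U\big](x_i,x_{i'})\,d\lambda^{\otimes j}.
\]
The Ursell function $\mathsf u_j$ is the sum, over connected graphs on $\{1,\dots,j\}$, of the product of $(1-\iota)e^U-1$ over the edges.

\begin{lemma}[\cite{PU}]\label{lem:cluster}
Suppose that $\mathsf s\ge0$, and that $\re\sum_{i<i'}U(x_i,x_{i'})\le\sum_i\mathsf s(x_i)$ whenever $\iota(x_i,x_{i'})=0$ for all $i<i'$. Then
\begin{equation}\label{tree}
|\mathsf u_j(x_1,\dots,x_j)|\le e^{\sum_i\mathsf s(x_i)}\sum_{\text{trees }T}\ \prod_{\{i,i'\}\in T}(\iota+|U|)(x_i,x_{i'}).
\end{equation}
Suppose also that a function $a\ge0$ satisfies $\int e^{a+\mathsf s}d|\lambda|<\infty$ and
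\begin{equation}\label{KP}
\int(\iota+|U|)(x,x')\,e^{a(x')+\mathsf s(x')}\,d|\lambda|(x')\le a(x)\quad\text{for all }x .
\end{equation}
Then $Z(\lambda)=\exp\sum_{j\ge1}\frac1{j!}\int\mathsf u_j\,d\lambda^{\otimes j}$, with absolute convergence. The derivative of $\log Z$ in a direction $\dot\lambda$ has modulus at most $\int e^{a+\mathsf s}d|\dot\lambda|$.
\end{lemma}

Inequality \eqref{tree} is the tree-graph bound of Brydges and Federbush, extended to hard cores by Procacci \cite{Pro}; see \cite[Proposition 6.1]{PU}. The rest follows from it in the usual way. Indeed, by \eqref{KP} and induction on the depth of the trees,
\[
\sum_{j\ge1}\frac1{(j-1)!}\int|\mathsf u_j(x,\cdot)|\,d|\lambda|^{\otimes(j-1)}\le e^{a(x)+\mathsf s(x)} .
\]

Finally we need a uniform version of a theorem of Jaffard \cite{Jaf}.

\begin{lemma}\label{lem:inv}
Let $0<\gamma'\le1$. Let $B$ be a real symmetric matrix on $\Lambda$ with $B\ge K^{-1}$ and $|B_{pq}|\le K(1+|p-q|)^{-d-\gamma'}$. Then the norms of $B^{-1}$ on $\ell^1$ and $\ell^\infty$ are bounded in terms of $K,d,\gamma'$ only.
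\end{lemma}

\begin{proof}
It suffices to bound the $\ell^1$ norm of a column, say $B^{-1}\delta_0$. Let $\mathsf e(p)=(1+|p|/R)^{(d+\gamma')/2}$ with $R\ge1$, so that $|1/\mathsf e|_2^2\le CR^d$. Distinguishing whether or not $|p-q|\le(R+|p|)/2$, we get
\[
|B_{pq}|\,\Big|\frac{\mathsf e(p)}{\mathsf e(q)}-1\Big|\le C|B_{pq}|\min\Big(1,\frac{|p-q|}R\Big)+\frac{CKR^{-d-\gamma'}}{\mathsf e(p)\mathsf e(q)} .
\]
We apply Schur's test to the first term; the second has rank one. This shows that $\mathsf eB\mathsf e^{-1}-B$ has norm at most $CKR^{-\gamma'/2}$ on $\ell^2$. For large $R$ it follows that $|\mathsf eB^{-1}\delta_0|_2\le2K$, and the Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Proof of the moment estimates}\label{sec:prop}

This section proves Proposition \ref{prop}. We work on $\T_L$.

\medskip\noindent\textbf{Step 1:} The short-range gas.

For a complex function $z$ with $|z|\le8M$, let
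\[
\Xi(z)=\sum_{j\ge0}\frac{n^j}{j!}\int\exp\Big(-\frac\tau n\sum_{i<i'}w(x_i,x_{i'})\Big)\prod_iz(x_i)\,dx_i .
\]
For a tuple $\bx=(x_1,\dots,x_j)$ and a function $v$, write $v(\bx)=\sum_iv(x_i)$. Let $Y(\bx)\subset\Lambda$ index the cells visited by $\bx$. For small $\tau$, Lemma \ref{lem:cluster} applies with $\iota=0$, $U=-\tau w/n$, $\mathsf s=C\tau/n$ and $a=1$. It gives
\[
\log\Xi(z)=n\int d\mathsf m_z,\qquad d\mathsf m_z(\bx)=\frac{n^{j-1}}{j!}\mathsf u_j(\bx)\prod_iz(x_i)\,dx_i ,
\]
where the integral is over tuples of all lengths $j\ge1$. The part $j=1$ of $\mathsf m_z$ is $z\,dx$.

For every tree $T$ on $\{1,\dots,j\}$ we have $W(Y(\bx))\le(CA)^j\prod_{T}(1+|x_i-x_{i'}|)^{d+1}$. We insert this in \eqref{tree}, integrate out one leaf at a time using Lemma \ref{lem:split}, and sum the resulting series $\sum_{j\ge2}(CA)^j\tau^{j-1}$. For $\tau_0$ small in terms of $A$, we obtain
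\begin{equation}\label{mayer}
\int_{j\ge2}e^j\,W(Y(\bx))\,v(\bx)\,d|\mathsf m_z|\le C_A\tau\|v\|_1\qquad\text{for all }v\ge0 .
\end{equation}

Define a function $\rho_z$ and a symmetric matrix $S_z$ by
\[
\int v\rho_z=\int v(\bx)\,d\mathsf m_z,\qquad\la\phi,S_z\phi\ra=\int\big(I\phi(\bx)\big)^2\,d\mathsf m_z .
\]
Thus $n\rho_z$ is the density of the gas. By \eqref{mayer}, and because $W(Y)\ge(1+\operatorname{diam}Y)^{d+1}$,
\begin{equation}\label{S}
|\rho_z-z|\le C\tau,\quad\Big|\la\phi,S_z\phi\ra-\int z(I\phi)^2\Big|\le C\tau|\phi|_2^2,\quad|(S_z)_{pq}|\le\frac C{(1+|p-q|)^{d+1}} .
\end{equation}
We have $\|I\phi\|_2\ge c|\phi|_2$. So if $z$ is real with values in $[\frac1{2M},2M]$, then $S_z\ge c$. By Lemma \ref{lem:inv}, $(J+S_z)^{-1}$ then has norm at most $C_\tau$ on $\ell^1$ and $\ell^\infty$.

\medskip\noindent\textbf{Step 2:} Choice of the activity.

Let $\omega=\sum_i\delta_{x_i}$. For $\psi\in\R^\Lambda$ put
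\[
z_0(x)=\nu(x)\exp\Big(u_0(x)+\tau w\nu(x)+\frac\tau{2n}(I\Gamma I^*)(x,x)\Big),\quad z=z_0e^{I\psi},\quad b=I^*\nu-J\psi .
\]
Then $n\sum_pb_p=N$, and $\tau\Gamma J\psi-\psi$ is constant. Using \eqref{balance} and $G=w+I\Gamma I^*$, we find that for every $\psi$ the density of $\PP$ is proportional to
\begin{equation}\label{gibbs}
\exp\Big(-\frac\tau n\sum_{i<i'}w(x_i,x_{i'})-\frac\tau{2n}\big\la I^*\omega-nb,\Gamma(I^*\omega-nb)\big\ra\Big)\prod_iz(x_i).
\end{equation}
We claim that $\psi$ can be chosen so that
\begin{equation}\label{saddle}
b=I^*\rho_z,\qquad|\psi|_\infty+\|\rho_z-\nu\|_\infty\le C_\tau\big(\|u_0\|_\infty+n^{-\gamma/d}\big).
\end{equation}

First take $\psi=0$. Let $t_x=\tau w(x,\cdot)/n\ge-C/n$ and $\mathsf f_x=e^{-t_x}-1$. Then $\rho_{z_0}(x)=z_0(x)\,\Xi(z_0(1+\mathsf f_x))/\Xi(z_0)$. Since
\[
\Big|\prod_i(1+\mathsf f_x(x_i))-1-\mathsf f_x(\bx)\Big|\le Ce^j\sum_i\mathsf f_x(x_i)^2,
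\]
estimate \eqref{mayer} gives
\[
\log\frac{\rho_{z_0}(x)}{z_0(x)}=n\int\mathsf f_x\rho_{z_0}+O\Big(n\int\mathsf f_x^2\Big)=-\tau w\rho_{z_0}(x)+O(n^{-\gamma/d}).
\]
The second equality uses $|\mathsf f_x+t_x|+\mathsf f_x^2\le C|t_x|^{1+\gamma/d}$ and $s(1+\gamma/d)<d$. Therefore
\[
\log(\rho_{z_0}/\nu)=u_0+\tau w(\nu-\rho_{z_0})+O(n^{-\gamma/d}).
\]
As $\tau$ is small, this implies $\|\rho_{z_0}-\nu\|_\infty\le C(\|u_0\|_\infty+n^{-\gamma/d})$.

We must now solve $\Psi(\psi):=J\psi+I^*(\rho_z-\nu)=0$. The derivative of $\Psi$ at $0$ is $J+S_{z_0}$. The map $\psi\mapsto\rho_z\in L^\infty$ is holomorphic and bounded on a fixed complex ball of $\ell^\infty$, so its first two derivatives are bounded on a smaller ball. For $\delta$ small and $n$ large, the map $\psi\mapsto\psi-(J+S_{z_0})^{-1}\Psi(\psi)$ is therefore a contraction of a real ball of radius $C_\tau|\Psi(0)|_\infty$. Its fixed point satisfies \eqref{saddle}.

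We fix this $\psi$. Then $\frac1{2M}\le z\le2M$. We write $S=S_z$ and $\mathcal C=(J+S)^{-1}$.

\medskip\noindent\textbf{Step 3:} Integral representation.

For bounded real $u$, and for $v\in\R^\Lambda$ of mean zero, let
\[
\mathcal Z(u,v)=\int_{\R^\Lambda/2\pi\Z\mathbf 1}\exp\Big(-\frac n2\la\varphi,J\varphi\ra-i\la nb+\sqrt nv,\varphi\ra-\sqrt n\!\int u\rho_z\Big)\frac{\Xi(ze^{iI\varphi+\epsilon u})}{\Xi(z)}\,d\varphi .
\]
Expand $\Xi$ in the number of particles. Integration over the constant mode of $\varphi$ keeps only the term with $N$ particles, and the remaining integral is Gaussian. By \eqref{gibbs} and \eqref{saddle},
\begin{equation}\label{Zlap}
\mathcal Z(u,v)\propto e^{-\frac\tau2\la v,\Gamma v\ra}\,\EE\exp\Big(\epsilon\int(u+\tau I\Gamma v)\,d(\omega-n\rho_z)\Big).
\end{equation}
Here and below, $\propto$ hides a positive factor independent of $u$ and $v$.

Choose smooth functions $\chi,\tilde\chi:\R\to[0,1]$, supported in $[-4,4]$ and $[-5,5]$ respectively, with $\sum_{j\in\Z}\chi(t-2\pi j)=1$ and $\tilde\chi=1$ on $[-4,4]$. We insert this partition of unity at every site and write
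\[
\varphi=\epsilon\phi+2\pi k=\epsilon(\phi+\tilde k),\qquad\tilde k=2\pi\sqrt n\,k,\qquad\sigma=I\phi .
\]
On $Q_p$, the function $\sigma$ equals a polynomial $\sigma_p$. It belongs to the space $\mathcal P_p$ of real polynomials of degree at most $D$ in each variable, which we give the Euclidean norm $|\sigma_p|^2=\int_{Q_p}z\sigma_p^2$. This norm is uniformly equivalent to the maximum norms on $Q_p$ and on $S_p$. Put
\begin{align*}
\chi_p&=\chi(\epsilon\sigma_p(p))\prod_{q\in S_p}\tilde\chi(\epsilon\sigma_p(q)),\\
\mathsf r(\bx)&=n\big(e^{i\epsilon t+2\pi iIk(\bx)}-1-i\epsilon t\big)+\tfrac12\sigma(\bx)^2,\qquad\text{where }t=\sigma(\bx)-iu(\bx),\\
R_p&=\int_{Q_p}\mathsf r(x)z(x)\,dx-iv_p\sigma_p(p),\qquad R'_Y=\int_{j\ge2,\ Y(\bx)=Y}\mathsf r\,d\mathsf m_z .
\end{align*}
For $\|u\|_\infty\le1$, Step 1 and the identity $b=I^*\rho_z$ give
\begin{equation}\label{wells}
\mathcal Z\propto\sum_{k\in\mathcal K}e^{-2\pi in\la b,k\ra-i\la v,\tilde k\ra}\int_{\R^\Lambda}e^{-\frac12\la\phi+\tilde k,J(\phi+\tilde k)\ra-\frac12\la\phi,S\phi\ra}\prod_p\chi_pe^{R_p}\prod_Ye^{R'_Y}\,d\phi .
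\end{equation}
The function $R'_Y$ depends only on $\sigma_p$ and on $k|_{S_p}$ modulo constants, for $p\in Y$. The same is true of $R_p$, with $Y=\{p\}$.

\medskip\noindent\textbf{Step 4:} Bounds on the local factors.

In Steps 4--7 we allow arbitrary complex $u,v$ with $\|u\|_\infty,|v|_\infty\le\delta$, and we assume $\epsilon\le\delta$. We treat the $\sigma_p\in\mathcal P_p$ as independent variables, in orthonormal coordinates. For real $\sigma$ let
\[
\Omega_p=1+|\sigma_p|^2+n\mathbf 1_{p\in\Delta(k)},\qquad\Omega_X=\sum_{p\in X}\Omega_p .
\]
We claim the following bounds at every point $\sigma+\sigma'$, where $\sigma'$ has complex coordinates of modulus at most $1$:
\begin{gather}
|R_p|\le C\delta\Omega_p^{3/2},\qquad\sum_{Y\subset X}W(Y)|R'_Y|\le C_A\tau\min\big(\Omega_X,\delta\Omega_X^{3/2}\big),\label{R1}\\
\re R_p\le\tfrac12|\sigma_p|^2-c\,\Omega_p+C\Omega_p^{1/2}\qquad\text{if }\sigma_p\in\operatorname{supp}\chi_p .\label{R2}
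\end{gather}

Given $\bx$, let $\Omega$ be the largest $\Omega_p$ with $p\in Y(\bx)$. Then $|t|\le Cj\Omega^{1/2}$ and $|\im t|\le Cj$. If $Y(\bx)$ does not meet $\Delta(k)$, then $Ik(\bx)$ is an integer. Taylor's formula, to second and to third order, then gives
\[
|\mathsf r(\bx)|\le Ce^j\min(\Omega,\delta\Omega^{3/2}).
\]
If $Y(\bx)$ meets $\Delta(k)$, then $\Omega\ge n\ge\delta^{-2}$, and the same bound holds term by term. Together with \eqref{mayer}, this proves \eqref{R1}.

For \eqref{R2}, consider the real polynomial $\Phi$ that equals $\epsilon\sigma_p+2\pi Ik$ on $Q_p$. The function $\varsigma=\sigma'-iu$ is bounded, so
\[
n\re\big(e^{i\Phi}e^{i\epsilon\varsigma}-1-i\epsilon\varsigma\big)\le-\frac n2|e^{i\Phi}-1|^2+C\sqrt n\,|e^{i\Phi}-1|+C\le-\frac n4|e^{i\Phi}-1|^2+C .
\]
Let $\mathsf d=\min_{j\in\Z}\max_{S_p}|\Phi-2\pi j|$. Then
\[
\int_{Q_p}|e^{i\Phi}-1|^2\ge c\min(1,\mathsf d^2).
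\]
Indeed, this is clear for small $\mathsf d$. By van der Corput's lemma, the integral tends to $2$ as the non-constant part of $\Phi$ tends to infinity. In between it is a positive continuous function on a set that is compact modulo $2\pi$.

On the support of $\chi_p$ we have $\epsilon\max_{S_p}|\sigma_p|\le5$. If $\mathsf d<1$, it follows that $k$ is constant on $S_p$, because $6<2\pi$, and that $\mathsf d=\epsilon\max_{S_p}|\sigma_p|$. If $\mathsf d\ge1$, we use that $\Omega_p\le Cn$. In both cases $n\min(1,\mathsf d^2)\ge c(\Omega_p-1)$, and \eqref{R2} follows.

Let a dot denote the derivative with respect to $(u,v)$ in a bounded direction $(\dot u,\dot v)$. Put $\mathsf N_X=\sum_{p\in X}(|\dot v_p|+\int_{Q_p}|\dot u|)$. As above, $|\dot{\mathsf r}(\bx)|\le Ce^j\Omega^{1/2}\sum_i|\dot u(x_i)|$. Hence
\begin{equation}\label{Rdot}
|\dot R_p|\le C\Omega_p^{1/2}\mathsf N_{\{p\}},\qquad\sum_{Y\subset X}W(Y)|\dot R'_Y|\le C_A\tau\,\Omega_X^{1/2}\mathsf N_X .
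\end{equation}

\medskip\noindent\textbf{Step 5:} Polymers.

Put $F_p=\chi_pe^{R_p}$ if $p\in\Delta(k)$, and $F_p=\chi_pe^{R_p}-1$ otherwise. Then
\begin{equation}\label{expand}
\prod_p\chi_pe^{R_p}\prod_Ye^{R'_Y}=\sum_{E,\mathcal Y}\ \prod_{p\in\Delta(k)\cup E}F_p\prod_{Y\in\mathcal Y}(e^{R'_Y}-1),
\end{equation}
where $E\subset\Lambda\setminus\Delta(k)$ and $\mathcal Y$ is a family of nonempty subsets of $\Lambda$. The \emph{pieces} of a term are the sets $B(e)$ for $e\in k$, the singletons contained in $E$, and the members of $\mathcal Y$.

A \emph{polymer} is a pair $(X,k)$ with $X\ne\emptyset$ and $B(k)\subset X$. Its activity $K_{X,k}$ is the sum of those terms of \eqref{expand} whose pieces form a connected family with union $X$. It is a function of $\sigma=(\sigma_p)_{p\in X}$.

We group the pieces of each term into connected families. By Lemma \ref{lem:int}.1 and the locality noted after \eqref{wells}, the sum over $k,E,\mathcal Y$ becomes a sum over sets of polymers $(X_i,k_i)$ with pairwise non-adjacent $X_i$. In this sum $k=\sum k_i$, and the local factors multiply to $\prod K_{X_i,k_i}$.

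Fix $\kappa\in(0,\frac1{16})$ with $8\kappa$ smaller than the constant $c$ in \eqref{R2}. We evaluate the cutoffs at $\sigma$ and everything else at $\sigma+\sigma'$. Then
\begin{equation}\label{F}
|F_p|\le C\delta\,\mathsf g_p,\qquad\mathsf g_p=\exp\big(\tfrac12|\sigma_p|^2-7\kappa\Omega_p\big).
\end{equation}
For $p\in\Delta(k)$, this follows from \eqref{R2} and $\delta\Omega_p^{1/2}\ge1$. For the other $p$ we have $\mathsf g_p\ge c$, and we use \eqref{R1}, \eqref{R2} and
\[
|F_p|\le C\epsilon|\sigma_p|+\chi_p|R_p|\max(1,e^{\re R_p}).
\]

For $B\ge1$ we have $1+B|e^R-1|\le e^{B|R|}$. For $\tau_0$ small in terms of $A$, \eqref{R1} therefore gives
\[
\prod_{Y\subset X}\big(1+C_0W(Y)|e^{R'_Y}-1|\big)-1\le e^{\kappa\min(\Omega_X,\delta\Omega_X^{3/2})}-1\le C\delta e^{2\kappa\Omega_X}.
\]
Now distribute $W(X)$ over the pieces by \eqref{submult}, and apply Lemma \ref{lem:int}.4. Each $p\in\Delta(k)\cup E$ then contributes at most $C_A\delta\,\mathsf g_p$, and we may assume $C_A\delta\le1$. In every term, either $\Delta(k)\cup E$ or $\mathcal Y$ is nonempty. Summing over $E$ and $\mathcal Y$, we obtain the case $\alpha=0$ of
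\begin{equation}\label{K}
|\partial^\alpha K_{X,k}(\sigma)|\le C_A\delta\,\frac{C^{|X|}}{W(X)}\,e^{C_A\cost(k)}\exp\big((\tfrac12-5\kappa)|\sigma|^2\big).
\end{equation}

The bound \eqref{K} holds for every multi-index $\alpha$ with entries in $\{0,1\}$. Derivatives that fall on a cutoff replace $F_p$ by $(\partial^{\alpha'}\chi_p)e^{R_p}$. This still obeys \eqref{F}, since $|\partial^{\alpha'}\chi_p|\le C\epsilon$. The other derivatives are bounded by Cauchy's formula in $\sigma'$, and Leibniz's rule produces at most $C^{|X|}$ terms.

By \eqref{Rdot}, the bounds \eqref{R1}--\eqref{R2} remain true in $X$, with a larger $C$, if each $R$ is replaced by $R+t\dot R$ for complex $|t|\le\delta/\mathsf N_X$. By Cauchy's formula in $t$, the derivative $\dot K_{X,k}$ satisfies \eqref{K} with an extra factor $\mathsf N_X/\delta$.

\medskip\noindent\textbf{Step 6:} Gaussian integration.

Write $K_{X,k}=e^{(1-4\kappa)|\sigma|^2/2}\widetilde K$. The first factor is the mean of $e^{\la y,\sigma\ra}$, where $y$ is a centered Gaussian vector with covariance $(1-4\kappa){\rm Id}$. We write the second factor as a Fourier integral in a variable $\xi$. By Plancherel's theorem and the Cauchy--Schwarz inequality with the weight $\prod_l(1+\xi_l^2)$, its Fourier transform has $L^1$ norm at most $C^{|X|}\max_\alpha\|\partial^\alpha\widetilde K\|_2$. Thus
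\[
K_{X,k}(\sigma)=\int e^{\la y+i\xi,\sigma\ra}\,d\lambda_{X,k}(y,\xi).
\]
Here $\lambda_{X,k}$ is the product of the law of $y$ and a complex measure in $\xi$. By \eqref{K}, the total variation of the latter is at most
\begin{equation}\label{TV}
C_A\delta\,C^{|X|}e^{C_A\cost(k)}/W(X).
\end{equation}

Let $\mathbb X$ be the space of all $\mathsf x=(X,k,y,\xi)$, with the measure $\lambda_0$ given by the $\lambda_{X,k}$. Define $\zeta=\zeta(\mathsf x)\in\mathbf C^\Lambda$ by requiring that $\la\zeta,\phi\ra=\la y+i\xi,\sigma\ra$ when $\sigma=I\phi$. It is supported in $\bigcup_{p\in X}S_p$.

For elements $\mathsf x_i$ with pairwise non-adjacent $X_i$, put $\zeta=\sum\zeta_i$ and $k=\sum k_i$. The corresponding integral over $\phi$ in \eqref{wells} is a fixed constant times $e^{\mathcal Q(\zeta,k)}$, where
\[
\mathcal Q(\zeta,k)=\tfrac12\big\la\zeta-J\tilde k,\mathcal C(\zeta-J\tilde k)\big\ra-\tfrac12\la\tilde k,J\tilde k\ra .
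\]
Since $\mathcal Q$ is a quadratic form,
\[
\mathcal Q(\zeta,k)=\sum_i\mathcal Q(\mathsf x_i)+\sum_{i<i'}U(\mathsf x_i,\mathsf x_{i'}),
\]
with the symmetric pair interaction
\begin{equation}\label{U}
U(\mathsf x,\mathsf x')=\la\mathsf e,\zeta'\ra-\la J\mathsf e+J\tilde k,\tilde k'\ra,\qquad\mathsf e=\mathcal C(\zeta-J\tilde k).
\end{equation}

We now show that this interaction is stable. We have
\[
\re\mathcal Q(\zeta,k)=\sup_{\phi\in\R^\Lambda}\Big[\la\re\zeta,\phi\ra-\tfrac12\la\phi,S\phi\ra-\tfrac12\la\phi+\tilde k,J(\phi+\tilde k)\ra\Big]-\tfrac12\la\im\zeta,\mathcal C\im\zeta\ra .
\]
By \eqref{S}, $\la\phi,S\phi\ra\ge(1-2\kappa)\sum_p|\sigma_p|^2+c|\phi|_2^2$. Since $0\le H\le C$ and $J\ge H$, Lemma \ref{lem:int} gives
\[
c|\phi|_2^2+\la\phi+\tilde k,J(\phi+\tilde k)\ra\ge c'\la\tilde k,H\tilde k\ra\ge c''n\sum_i\cost(k_i).
\]
Moreover $\mathcal C\ge c\tau$, and the $\zeta_i$ have disjoint supports. So there is $c_1\in(0,\kappa/4)$, independent of $A$ and $\tau$, such that
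\begin{equation}\label{stab}
\re\mathcal Q(\zeta,k)\le\sum_i\mathsf q(\mathsf x_i),\qquad\mathsf q(\mathsf x)=\frac{|y|^2}{2(1-2\kappa)}-4c_1\big(\tau|\im\zeta|_2^2+n\cost(k)\big).
\end{equation}
In particular $\mathsf s:=\mathsf q-\re\mathcal Q$ is nonnegative on $\mathbb X$. The first hypothesis of Lemma \ref{lem:cluster} holds with this $\mathsf s$, if $\iota$ is the indicator that $X$ and $X'$ are adjacent. The case $\xi=0$ of \eqref{stab}, with \eqref{TV} and \eqref{ksum}, justifies exchanging the integrals.

We have shown, for real $u$ and real $v$ of mean zero, that
\[
\mathcal Z(u,v)\propto Z\big(e^{-2\pi in\la b,k\ra-i\la v,\tilde k\ra}e^{\mathcal Q}\lambda_0\big).
\]
For complex $v$, the factor $e^{-i\la v,\tilde k\ra}$ can grow exponentially in the volume of the support of $k$, which the cost does not control. Since we need only two derivatives, we replace it by a Taylor polynomial and set
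\[
\widetilde{\mathcal Z}(u,v)=Z(\Theta e^{\mathcal Q}\lambda_0),\qquad\Theta=e^{-2\pi in\la b,k\ra}\big(1-i\la v,\tilde k\ra-\tfrac12\la v,\tilde k\ra^2\big).
\]

\medskip\noindent\textbf{Step 7:} Convergence of the expansion.

Let
\[
a(\mathsf x)=|X|+c_1\big(|y|^2+\tau|\im\zeta|_2^2+n\cost(k)\big),\qquad\mathsf w_X(p)=\sum_{q\in X}(1+|p-q|)^{-d-1}.
\]
Fix $X$. Since $\frac1{2(1-4\kappa)}-\frac1{2(1-2\kappa)}\ge\kappa>3c_1$, the integral over $y$ of the factors of $e^{\mathsf q+3a}$ that depend on $y$ is at most $C^{|X|}$. We may assume $c_1n\ge C_A+1$. Then \eqref{TV} and \eqref{ksum} give
\[
\sum_k\int e^{\mathsf q+3a}\,d|\lambda_{X,k}|\le C_A\delta\,C_1^{|X|}/W(X).
\]
The constant $C_1$ depends only on $g$ and $M$, so we can choose $A$ such that \eqref{entropy} holds. It follows that
\begin{equation}\label{small}
\sup_p\int\mathsf w_X(p)\,e^{\mathsf q+3a}\,d|\lambda_0|\le C_A\delta,\qquad\int e^{\mathsf q+3a}\,d|\dot\lambda_0|\le C_A\big(\|\dot u\|_1+|\dot v|_1\big).
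\end{equation}
The second bound uses the estimate on $\dot K_{X,k}$ at the end of Step 5.

If $k\ne0$, then $n\le Ca$. Hence, by Lemma \ref{lem:int}.5,
\begin{equation}\label{loc}
|\zeta_p|+|\tilde k_p|+\mathbf 1_{p\text{ adjacent to }X}\le C_\tau a^C\mathsf w_X(p).
\end{equation}
Since $b$ is real, this also gives $|\Theta|\le C_\tau a^C$ and $|\dot\Theta|\le C_\tau a^C\sum_p|\dot v_p|\mathsf w_X(p)$. Powers of $a$ are absorbed by the spare factor $e^{2a}$ in \eqref{small}.

On the other hand, Lemma \ref{lem:int}.3 gives $|\zeta|_1+|J\tilde k|_1\le C_\tau a$, a bound that is linear in $a$. Both $\mathcal C$ and $J$ have norm at most $C_\tau$ on $\ell^1$. Thus
\[
|X|+|\mathsf e|_1+|J\mathsf e+J\tilde k|_1\le C_\tau a(\mathsf x).
\]
We use this bound for $\mathsf x$ in \eqref{U}, and \eqref{small}--\eqref{loc} for $\mathsf x'$. The result is
\[
\int(\iota+|U|)(\mathsf x,\mathsf x')\,\big(|\Theta|e^{\mathsf q+a}\big)(\mathsf x')\,d|\lambda_0|(\mathsf x')\le C_\tau\delta\,a(\mathsf x).
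\]
For small $\delta$, this is condition \eqref{KP} for $\lambda=\Theta e^{\mathcal Q}\lambda_0$. The finiteness condition in Lemma \ref{lem:cluster} follows by summing \eqref{small} over $p$.

Only $\Theta$ and $\lambda_0$ depend on $(u,v)$, and they do so holomorphically. Therefore $\widetilde{\mathcal Z}$ is holomorphic and nonzero for $\|u\|_\infty,|v|_\infty<\delta$. In this ball,
\begin{equation}\label{D1}
\big|D\log\widetilde{\mathcal Z}(u,v)[\dot u,\dot v]\big|\le C_\tau\big(\|\dot u\|_1+|\dot v|_1\big).
\end{equation}

\medskip\noindent\textbf{Step 8:} Conclusion.

All parameters are now fixed in terms of $g$ and $M$, and we drop the subscripts on constants. By \eqref{D1} and Cauchy's formula, the Hessian of $\log\widetilde{\mathcal Z}$ at $0$ is bounded as a bilinear form on $L^\infty\times L^1$ of the space $\T_L\sqcup\Lambda$. It is symmetric, so by the Riesz--Thorin theorem it is bounded on $L^2\times L^2$.

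Let $u,v$ be real, with $v$ of mean zero. By \eqref{small}--\eqref{loc}, the Taylor truncation changes the measure at the point $(tu,tv)$ by $O(|t|^3)$ in the norm $\int e^{\mathsf s}d|\lambda|$. The function $Z$ is locally Lipschitz in this norm. So $\log\mathcal Z(tu,tv)$ and $\log\widetilde{\mathcal Z}(tu,tv)$ have the same first two derivatives at $t=0$. With $F=u+\tau I\Gamma v$, formula \eqref{Zlap} then yields
\begin{align*}
\Big|\Var\int F\,d\omega-n\tau\la v,\Gamma v\ra\Big|&\le Cn\big(\|u\|_2^2+|v|_2^2\big),\\
\Big|\EE\int F\,d\omega-n\int F\rho_z\Big|&\le C\sqrt n\big(\|u\|_1+|v|_1\big).
\end{align*}
Also $\int F(\rho_z-\nu)=\int u(\rho_z-\nu)-\la v,\psi\ra$, which is controlled by \eqref{saddle}.

Finally, write the function in Proposition \ref{prop} as $u+\tau G\eta=(u+\tau w\eta)+\tau I\Gamma v$, with $v=I^*\eta$. Then $v$ has mean zero and $\la v,\Gamma v\ra=\la\eta,G\eta\ra-\la\eta,w\eta\ra$. The operator $w$ is bounded on $L^1$ and $L^2$. We scale back to $\T^d$, using $nL^d=N$ and $n\tau\la\eta,G\eta\ra=2N\theta\mathcal E(\eta)$. Since $n^{-1/2}+n^{-\gamma/d}\le C\theta^{1/2}N^{-\gamma/2d}$, we obtain \eqref{var} and \eqref{mean}. \qed

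\section{Proof of the concentration bounds and Laplace asymptotics}\label{sec:thms}

We return to $\T^d$. Let $\delta$ and $c_*$ be the constants $\delta$ and $c$ of Proposition \ref{prop}, with $2M$ in place of $M$.

\medskip\noindent\textbf{Step 1:} Proof of Theorem \ref{thm:lap}.

Tilting $\PP$ by $e^{N^2\beta r\Fl[f]}$ replaces $V$ by $V-rf$. We check \eqref{balance} for this potential.

In case a), the Euler--Lagrange equation says that $\theta V+2\theta h(\mu^V_\theta)+\log\mu^V_\theta$ is constant. We take
\[
\nu=\mu^V_\theta+\tfrac r2h_{-1}f,\qquad u_0=\log(\mu^V_\theta/\nu).
\]
In case b), it says that $V+2h(\mu^V_\infty)$ is constant a.e. We choose a trigonometric polynomial $P$ with $\|P-\log\mu_\infty^V\|_\infty\le\delta/2$, and take
\[
\nu=\mu^V_\infty-\tfrac1{2\theta}h_{-1}P+\tfrac r2h_{-1}f,\qquad u_0=P-\log\nu .
\]
If $|r|\|h_{-1}f\|_\infty\le c$ and $\theta_*$ is large, then in both cases $\frac1{2M}\le\nu\le2M$ and $\|u_0\|_\infty\le\delta$.

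Apply \eqref{var} with $u=0$ and $\eta=\frac12h_{-1}f$, so that $F=\theta f$ up to a constant. We get
\begin{equation}\label{second}
\Big|\frac{d^2}{dr^2}\log\EE\,e^{N^2\beta r\Fl[f]}-\frac{N^2\beta}2\|h_{-1/2}f\|_2^2\Big|\le CN\|h_{-1}f\|_2^2 .
\end{equation}
Integrating twice gives \eqref{laplace}. The bounds \eqref{means} follow from \eqref{mean} at $r=0$. In case b) we also use $|\int fh_{-1}P|\le\|P\|_\infty\|h_{-1}f\|_1$.

\medskip\noindent\textbf{Step 2:} Proof of Theorem \ref{thm:conc}.

Let $\mathcal L(t)=\log\EE\,e^{tY_f}$. Estimate \eqref{second} says that $|\mathcal L''(t)-1|\le\varepsilon_f$ for $|t|\le x_f$. Also $\mathcal L(0)=\mathcal L'(0)=0$. Markov's inequality with $t=x/(1+\varepsilon_f)$ gives \eqref{upper}.

For \eqref{lower}, choose $t\in[0,x_f]$ with $\mathcal L'(t)=x+2$. Under the measure tilted by $e^{tY_f}$, the variable $Y_f$ has mean $x+2$ and variance at most $2$. So it lies in $[x,x+4]$ with probability at least $\frac12$, and
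\[
\PP(Y_f\ge x)\ge\tfrac12e^{\mathcal L(t)-t(x+4)} .
\]
We conclude by using $\mathcal L(t)\ge(1-\varepsilon_f)t^2/2$ and minimizing the resulting exponent over all real $t$.

\medskip\noindent\textbf{Step 3:} Proof of Corollary \ref{cor}.

For a trigonometric polynomial $f$ of mean zero, apply \eqref{var} with $u=\eta=(1+2\theta h)^{-1}f$. This gives \eqref{DH}. For fixed $N$ the Gibbs density is bounded, so both sides are continuous in $f\in L^2$, and the general case follows.

If $\varepsilon_f\to0$ and $x_f\to\infty$, then $\mathcal L(t)\to t^2/2$ for every real $t$, and the CLT follows. This covers i) for trigonometric polynomials. By \eqref{DH},
\[
N^2\beta\Var\Fl[f-P]\le C\|h_{-1/2}(f-P)\|_2^2,
\]
so i) follows in general by approximating $f$ by its Fourier partial sums $P$.

In case ii), comparing Fourier sums with integrals gives
\[
\|h_{-1/2}f\|_2^2\ge c_{f_0}R_N^{d-\gamma},\qquad\|h_{-1}f\|_2^2\le C_{f_0}R_N^{d-2\gamma},\qquad\|h_{-1}f\|_\infty\le C_{f_0}R_N^{-\gamma}.
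\]
Hence $\varepsilon_f\le C_{f_0}(\ell/R_N)^\gamma\to0$. Since $N\ell^d\ge c$, we also have $x_f^2\ge c_{f_0}N\ell^d(R_N/\ell)^{d+\gamma}\to\infty$. \qed

\appendix

\section{Splitting of the kernel}\label{app:A}

We prove Lemma \ref{lem:split}. A symbol $\mathsf p$ on $\R^d$ defines the kernel $L^{-d}\sum_{\xi\in L^{-1}\Z^d}\mathsf p(\xi)e^{2\pi i\xi\cdot x}$ on $\T_L$. Suppose that $\mathsf p$ is supported in $|\xi|\le2\lambda$, with $\lambda\ge c/L$, and that $|\partial^\alpha\mathsf p|\le C_\alpha\lambda^{-|\alpha|}$. By Poisson summation, its kernel is then at most $C_K\lambda^d(1+\lambda|x|)^{-K}$ for every $K$. Each passage from symbols to kernels below is obtained by summing this bound over a dyadic partition of unity.

The symbol of $G$ is $\widehat G(\xi)=L^\gamma\mathsf a(L\xi)\asymp(L^{-1}+|\xi|)^{-\gamma}$. It follows that $|\nabla^jG|\le C_j|x|^{-s-j}$. For large $L$, we also have $G\ge2c_0|x|^{-s}$ on $|x|\le1$, for some $c_0>0$. Fix a smooth radial function $0\le\varrho\le1$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$.

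\medskip\noindent\textbf{Step 1:} Removing the singularity.

For $1\le j\le j_1$ let $T_j=G\,(1-\varrho(2^j\cdot))$. For $\xi\in L^{-1}\Z^d\setminus\{0\}$ we have
\[
|\widehat T_j(\xi)-\widehat G(\xi)|\le C2^{-j\gamma},\qquad|\widehat T_j(\xi)|\le C|\xi|^{-2d}2^{j(2d-\gamma)},
\]
the second by $2d$ integrations by parts. Use the first bound when $|\xi|\le2^j$ and the second otherwise. With constants independent of $j_1$, we get
\[
\sum_j\widehat T_j(\xi)\ge|\xi|^{-\gamma}\big(c\,\#\{j:|\xi|\le2^j\}-C\big).
\]
So there is a constant $j_0$ such that the sum is nonnegative if $j_1\ge j_0$ and $|\xi|\le2^{j_1-j_0}$. For the other $\xi$ it is at least $-C|\xi|^{-2d}2^{j_1(2d-\gamma)}$.

The function $(1-|x|)_+^2$ on $\R$ has Fourier transform $4(t-\sin t)/t^3\ge c/(1+t^2)$, where $t=2\pi\xi$. Hence
\[
T_*(x)=c_02^{j_1s}\prod_l\big(1-\sqrt d\,2^{j_1}|x_l|\big)_+^2
\]
has a positive Fourier transform, which is at least $c|\xi|^{-2d}2^{j_1(2d-\gamma)}$ for $|\xi|\ge2^{j_1-j_0}$. We fix $j_1$ large and set
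\[
w_0=G-\frac1{j_1}\sum_jT_j-T_* .
\]
Then $G-w_0$ is continuous and bounded by $C$, and $\widehat G-\widehat w_0\ge0$ on $L^{-1}\Z^d\setminus\{0\}$. Also $w_0$ is supported in the unit ball, $0\le w_0\le C|x|^{-s}$, and $w_0\ge c_0$ for $|x|\le2^{-j_1}$.

Consider $j$ points, of which $n_p$ lie in $Q_p$. Dividing each cell into cubes of diameter at most $2^{-j_1}$, we find
\begin{equation}\label{super}
\sum_{i\ne i'}w_0(x_i-x_{i'})\ge c\sum_pn_p^2-Cj .
\end{equation}

\medskip\noindent\textbf{Step 2:} Passing to the lattice.

Let $\lambda<\frac14$ be a small constant and let $L\ge1/\lambda$. Then $\widehat G-\widehat w_0\ge\frac12\widehat G$ for all real $\xi$ with $|\xi|\le2\lambda$. Let $G_\lambda$ be the kernel with symbol $(\widehat G-\widehat w_0)\varrho(\cdot/\lambda)$, and define
\[
\Gamma_{pq}=G_\lambda(p-q)+\lambda\mathbf 1_{p=q}.
\]
We have $|\nabla^jG_\lambda(x)|\le C_j(\lambda^{-1}+|x|)^{-s-j}$, with constants independent of $\lambda$. The operator $I$ reproduces polynomials of degree $D=2d+1$. By Taylor's formula in each variable, $\mathsf E=G_\lambda-I\Gamma I^*$ satisfies
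\[
|\mathsf E(x,y)|\le C(\lambda^{-1}+|x-y|)^{-s-2d-2}+C\lambda\mathbf 1_{|x-y|\le C}.
\]
Hence $\sum_{i,i'}|\mathsf E(x_i,x_{i'})|\le C\lambda\sum_pn_p^2$. We fix $\lambda$ so small that \eqref{super} absorbs this.

Now $w=w_0+(G-w_0-G_\lambda)+\mathsf E$. The middle term is continuous, bounded and positive definite, so its sum over $i\ne i'$ is at least $-Cj$. This proves the lower bound in item 1. The symbol of $G-G_\lambda$ is $\widehat G\,(1-\varrho(\cdot/\lambda))+\widehat w_0\varrho(\cdot/\lambda)$. Its kernel is therefore at most $C_K|x|^{-s}(1+|x|)^{-K}$ for every $K$, which gives the bound on $|w|$.

\medskip\noindent\textbf{Step 3:} The inverse.

On $[-\frac12,\frac12]^d$, the multiplier of $\Gamma$ is $\widehat\Gamma=\widehat G_\lambda+\lambda\asymp(L^{-1}+|\xi|)^{-\gamma}$. It is constant near the boundary of this cube. The multiplier of $H$ is the restriction to $L^{-1}\Z^d$ of the smooth periodic function $\widehat H=(1-\varrho(2L\xi))/\widehat\Gamma$, which satisfies $|\partial^\alpha\widehat H|\le C_\alpha|\xi|^{\gamma-|\alpha|}$. This gives the first two claims of item 2.

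Suppose $\gamma>1$, so that $m_0<\gamma$. Let $\mathsf d_l=e^{2\pi i\xi_l}-1$. Then $H=\sum_lH_l\nabla_l^{m_0}$, where
\[
\widehat H_l=\widehat H\,\overline{\mathsf d_l}^{\,m_0}\Big/\sum_{l'}|\mathsf d_{l'}|^{2m_0}.
\]
These symbols have order $\gamma-m_0>0$ at the origin. Their kernels are bounded by $C(1+|p|)^{-d-\gamma+m_0}$, which is summable. \qed

\section{Decomposition of integer fields}\label{app:B}

We prove Lemma \ref{lem:int}. The construction depends on whether $\gamma>1$.

\medskip\noindent\textbf{Case 1:} $\gamma>1$.

Here $d\ge2$. Split $\Delta(k)$ into components under adjacency. Call a component $B$ \emph{small} if $|B|\le L/(10D)$, and \emph{large} otherwise.

If the gradient of $k$ is nonzero on an edge, then all stencils containing that edge belong to a single component. Let $\vartheta_B$ be the gradient of $k$ restricted to the edges assigned in this way to $B$. Every plaquette lies in a stencil, so all its nonzero edges are assigned to the same component. Hence $\vartheta_B$ is a closed form.

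If $B$ is small, its stencils lie in a box of side $2D|B|\le L/5$. The complement of this box is connected and contains a straight loop in each coordinate direction. So $\vartheta_B$ is the gradient of a unique integer function $e$ vanishing outside the box, and $\Delta(e)=B$. We call such functions small elementary fields, with base $B$.

After these are subtracted from $k$, what remains is either constant or a function $e$ for which all components of $\Delta(e)$ are large. We normalize it by $e(0)=0$ and call it a large elementary field, with base $\Delta(e)\cup\{0\}$. Two elementary fields are compatible if their sets $\Delta$ are not adjacent and they are not both large. Item 1 follows, since the bases of two large fields always meet.

Let $\cost(k)=\sum_l|\nabla_l^{m_0}k|_2^2$. Item 2 holds because $\nabla_l^{m_0}k$ is supported in $\Delta(k)$. Item 3 follows from Lemma \ref{lem:split}.2, since $2m_0\ge\gamma$ and $|j|\le j^2$ for integers.

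For a small field, $W(B(e))\le(C_0A)^{|\Delta(e)|}$. A large field needs at most $10D|\Delta(e)|/L$ additional edges, each of length at most $\sqrt dL$. These cost a factor at most $C^{|\Delta(e)|}$. This proves item 4.

For a small field, summing differences along a line from outside the box gives $|e|_\infty\le C|B(e)|^{m_0}\cost(e)^{1/2}$. For a large field, Plancherel's theorem gives $|e|_\infty\le CL^{m_0}\cost(e)^{1/2}$, and $L\le C|B(e)|$. Item 5 follows.

\medskip\noindent\textbf{Case 2:} $\gamma\le1$.

Here $m_0=1$ and $s\ge d-1$. Recall that $L$ is a power of $\mathsf b$. Partition $\Lambda$ into nested cubes, called blocks. A block of level $j$ has side $\mathsf b^j\le L$ and, if $j\ge1$, has $\mathsf b^d$ children. Put $k^{(0)}=k$. On each block of level $j$, let $k^{(j)}$ be the median of the values of $k^{(j-1)}$ on its children.

An elementary field is a nonzero integer function that is supported in a block $P$ of level $j\ge1$, is constant on the children of $P$, and has median zero on $P$. Its base is the set of $p$ such that $S_p$ meets both a child of $P$ and the complement of that child. Fields attached to different blocks are compatible.

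Up to a constant, $k$ is the sum of the nonzero functions $(k^{(j-1)}-k^{(j)})\mathbf 1_P$. Conversely, if $k$ is the sum of a compatible set, then by induction $k^{(j)}$ is the sum of its members of level greater than $j$. This proves item 1. It also shows that $\nabla k^{(j)}$ is supported in $B(k)$. So item 2 holds for
\[
\cost(k)=\sum_{j\ge0}\mathsf b^{j(1-\gamma)}|\nabla k^{(j)}|_2^2\ \ge\ |\nabla k|_2^2 .
\]

A field $e\in k$ of level $j=j(e)$ vanishes on some child of its block $P$, and differs from $k^{(j-1)}$ by a constant on $P$. Hence the edges inside $P$ contribute at least $c\,\mathsf b^{j(d-1)}|e|_\infty^q$ to $|\nabla k^{(j-1)}|_q^q$, for $q=1,2$. It follows that
\begin{equation}\label{blocks}
\sum_{e\in k}\mathsf b^{j(e)s}|e|_\infty^2\le C\cost(k),\qquad|k^{(j-1)}-k^{(j)}|_1\le C\mathsf b^j|\nabla k^{(j-1)}|_1 .
\end{equation}
The first bound gives item 5. The base of $e$ has at most $C\mathsf b^{j(d-1)}\le C\mathsf b^{js}$ points. It is a union of boundedly many boxes within distance $C\mathsf b^j$ of each other. So $\log(C_0W(B(e)))\le C_A\mathsf b^{js}$, which gives item 4.

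It remains to prove the two upper bounds in item 3. For $\mathsf b^j\le|r|_\infty<\mathsf b^{j+1}$, \eqref{blocks} gives
\[
|k(\cdot+r)-k|_1\le2|k-k^{(j)}|_1+C\mathsf b^j|\nabla k^{(j)}|_1\le C\sum_{i\le j}\mathsf b^i|\nabla k^{(i)}|_1 .
\]
Since $H\mathbf 1=0$ and the $k^{(i)}$ are integer-valued,
\[
|Hk|_1\le C\sum_{r\ne0}|r|^{-d-\gamma}|k(\cdot+r)-k|_1\le C\sum_i\mathsf b^{i(1-\gamma)}|\nabla k^{(i)}|_1\le C\cost(k).
\]

Let $\bar k^{(j)}$ be the average of $k$ over the blocks of level $j$. Put $o_j=|k-\bar k^{(j)}|_2$ and $D_j=|k-k^{(j)}|_2$. At least half of the values in a list are at least as far from a given number as their median is. So $|k^{(j)}-\bar k^{(j)}|_2\le\sqrt2\,|k^{(j-1)}-\bar k^{(j)}|_2$, and therefore $D_j\le\sqrt2D_{j-1}+3o_j$. Since $D_0=0$ and $\mathsf b^\gamma\ge8$,
\[
\sum_j\mathsf b^{-j\gamma}D_j^2\le36\sum_j\mathsf b^{-j\gamma}o_j^2\le C\sum_{p\ne q}\frac{(k_p-k_q)^2}{|p-q|^{d+\gamma}}\le C\la k,Hk\ra .
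\]
The last step uses Plancherel's theorem, $\gamma<2$ and $\widehat H\ge c|\xi|^\gamma$.

Finally, let $r_{j,l}$ be $\mathsf b^j$ times the $l$-th unit vector. Then
\[
\mathsf b^j|\nabla_lk^{(j)}|_2^2=|k^{(j)}(\cdot+r_{j,l})-k^{(j)}|_2^2\le8D_j^2+2|k(\cdot+r_{j,l})-k|_2^2 .
\]
We multiply by $\mathsf b^{-j\gamma}$ and sum over $j$ and $l$. Since $\sum_j\mathsf b^{-j\gamma}|e^{2\pi i\mathsf b^j\xi_l}-1|^2\le C|\xi|^\gamma$, this gives $\cost(k)\le C\la k,Hk\ra$. \qed

\end{document}
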